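# A Linear Errors-in-Variables Model with Many Covariates: The Exchange Rate Between Replicates and Skewness

Claude

*Autonomous unpublished manuscript*

*Abstract:* In linear regression with unknown symmetric measurement errors, the coefficients can be identified either from replicate measurements or from asymmetry of the true covariates. This paper determines what each source is worth when the number of covariates $p$ is large. Suppose that $m$ of $n$ subjects are replicated, the covariates have skewness $\kappa$ in every direction, and each observation has its own error distribution. Under a sixth-moment condition, the minimax squared error is shown to be of order $\min\{1,\ p/m,\ p/N+p^3/N^2\}$, where $N=n\kappa^2$. A study without replicates therefore needs a sample of order $p^{3/2}$, even with unlimited computation, while a replicated study needs order $p$. For asymmetry of odd order $r$, the threshold is $p^{r/2}$. Without replicates, unknown heteroscedasticity changes the term $p/N$ to exactly $p^{(r-1)/2}/N$, so it is free only when $r=3$. These rates contain no logarithmic factors and are attained by closed-form estimators.

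## 1 Introduction

Least squares is biased when covariates are recorded with additive error, and removing the bias takes information beyond the observed means and covariances (Carroll et al., 2006). One source of such information is replication. Another is the shape of the covariate distribution: if the errors are symmetric, any asymmetry in the data belongs to the true covariates. Replicates have to be paid for, while asymmetry comes with the data. This paper asks how many unreplicated subjects it takes to replace a replicated sample.

The use of distributional shape goes back to Geary (1942) and Reiersøl (1950). Lewbel (1997) built instruments from third moments, Erickson et al. (2014) used linear cumulant equations, and Ben-Moshe (2021) characterized identification with several mismeasured covariates. Building on Delaigle and Hall (2016), Nghiem et al. (2020) estimated the coefficients from the phase function, which is unaffected by symmetric errors near the origin. Nghiem and Potgieter (2023) allowed unknown heteroscedastic errors and combined the phase function with a replicate-based correction. They closed by asking how skewness should be quantified, so that one can tell when it helps. The theory in these papers holds the dimension fixed. Both sources then give root-$n$ estimators and differ only in constants. High-dimensional corrections generally take the error covariance to be known or estimable from auxiliary information (Loh and Wainwright, 2012; Belloni et al., 2017).

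We measure skewness by the smallest singular value $\kappa$ of the third cumulant tensor of the covariates. With $n$ subjects, $m$ of them replicated, the minimax squared error turns out to be of order

$$
\min\Big\{1,\ \frac{p}{m+n_{\rm eff}}\Big\},\qquad n_{\rm eff}=\min\Big\{n\kappa^2,\ \frac{n^2\kappa^4}{p^2}\Big\}. \tag{1.1}
$$

The asymmetry in the whole sample is thus worth $n_{\rm eff}$ replicated subjects. The upper bound allows every error to have a different distribution. The lower bound holds with homoscedastic Gaussian errors and covers every estimator, including those that use the entire phase function. We also treat asymmetry of every odd order. To our knowledge, these are the first minimax rates for identification through asymmetry in growing dimension.

Rates of a similar form occur with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022) and for singular subspaces of a matrix observed in Gaussian noise (Cai and Zhang, 2018). Those results do not imply (1.1), because the raw data may say much more than a sample cumulant does. This is what happens in independent component analysis and in the search for one non-Gaussian direction. There a linear sample size suffices statistically, and the known superlinear barriers are computational (Auddy and Yuan, 2023; Dudeja and Hsu, 2022). The barrier found here is statistical.

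Section 2 sets out the model and two estimators. Section 3 states the bounds, and Section 4 concludes. The proofs are in the Supplementary Materials.

## 2 Replicate-based and phase-based estimators

### 2.1 Model formulation

For $j=1,\dots,n$, we observe

$$
y_j=\alpha+X_j^\top\beta+\varepsilon_j,\qquad W_{j1}=X_j+U_{j1}\in\mathbb R^p .
$$

For $j\le m$ we also observe $W_{j2}=X_j+U_{j2}$. Here $0\le m\le n$.

Fix an odd integer $r=2k+1\ge3$ and a constant $K\ge 1$. The case of ordinary skewness is $r=3$. We assume $p\ge r$ and $0<\kappa\le1$, and write $N=n\kappa^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ the spectral norm. The pairing $\langle\cdot,\cdot\rangle$ is the sum of entrywise products, without conjugation. For complex $x$, $\operatorname{Var}x=E|x-Ex|^2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and $K$.

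**Condition 1.** *The covariates and all the errors are mutually independent. The $X_j$ are copies of a vector $X$. Each $U_{j1}$, $U_{j2}$ and $\varepsilon_j$ is symmetric about zero.*

The error distributions need not be related to one another. The coordinates of one measurement error may be dependent.

**Condition 2.** *Each of $X$, $U_{j1}$, $U_{j2}$ and $\varepsilon_j$, denoted by $x$, has $2r$ finite moments and satisfies*

$$
\operatorname{Var}f(x)\le K\sum_{i=1}^rE\|\nabla^if(x)\|^2
$$

*for all polynomials $f$ of degree at most $r$.*

This restricts only the moments up to order $2r$. It follows from a Poincaré inequality, and so holds for Lipschitz transformations of Gaussian vectors. It also holds for a vector of independent coordinates with bounded central moments of order $2r$, and for bounded linear images of such a vector. Contaminated normal errors are covered by conditioning on their scales.

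Let $T$ be the $r$th cumulant tensor of $X$, arranged as a $p\times p^{r-1}$ matrix. Up to sign, $T$ is the $r$th derivative at zero of the phase angle $\arg E\exp(it^\top X)$.

**Condition 3.** *The $p$ singular values of $T$ lie in $[\kappa,K\kappa]$.*

For independent covariates, the singular values are the absolute marginal cumulants of order $r$. In general the condition asks for joint asymmetry, and individual covariates may be symmetric.

**Condition 4.** *$\|\beta\|\le K$ and $\operatorname{Var}(X)\succeq K^{-1}I_p$.*

Let $\mathcal H$ be the class of models satisfying Conditions 1–4. Let $\mathcal I\subset\mathcal H$ be the homoscedastic subclass, in which all measurement errors have one distribution and all regression errors have one distribution. For either class $\mathcal M$, the minimax risk is

$$
\mathcal R(\mathcal M)=\inf_{\hat\beta}\sup_{\mathcal M}E\|\hat\beta-\beta\|^2 .
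$$

### 2.2 Replicate-based estimation

The second replicate is a classical instrument for the first. Divide the replicated subjects into $\lfloor m/2\rfloor$ pairs. Let $Z_g$, $h_g$ and $z_g$ be the differences within pair $g$ of the first replicates, the second replicates and the outcomes. Put

$$
\tilde\beta_{\rm rep}=\Big(\sum_gh_gZ_g^\top\Big)^{-1}\sum_gh_gz_g .
$$

### 2.3 Phase-based estimation

Form $2\nu$ disjoint groups of $r$ subjects, where $\nu=\lfloor n/(2r)\rfloor$. Let $\omega=e^{2\pi i/r}$. If group $g$ consists of subjects $j_1,\dots,j_r$, now set

$$
Z_g=\sum_{l=1}^r\omega^lW_{j_l1},\qquad z_g=\sum_{l=1}^r\omega^ly_{j_l},\qquad h_g=Z_g^{\otimes(r-1)}\in\mathbb C^{p^{r-1}} .
$$

The use of roots of unity to isolate a cumulant is due to Good (1975). The device survives heteroscedasticity because $r$ is odd.

To see this, put $\tilde Z_g=(Z_g,\ z_g-\beta^\top Z_g)$. The errors contribute nothing to its odd cumulants. The covariates contribute nothing below order $r$, since $\sum_l\omega^{li}=0$ for $0<i<r$. Every partition of a set of odd size has a block of odd size. Hence the odd moments of $\tilde Z_g$ below order $r$ vanish, and its $r$th moment equals its $r$th cumulant. In particular,

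$$
E(Z_gh_g^\top)=rT,\qquad E\{(z_g-\beta^\top Z_g)h_g\}=0. \tag{2.1}
$$

So $h_g$ is a vector of $p^{r-1}$ valid instruments. The split-sample estimator of Angrist and Krueger (1995), with identity weighting, becomes

$$
\tilde\beta_{\rm ph}=\Big\{\sum_{g\le\nu<g'}(Z_g^\top Z_{g'})^{r-1}Z_gZ_{g'}^\top\Big\}^{-1}\sum_{g\le\nu<g'}(Z_g^\top Z_{g'})^{r-1}Z_gz_{g'} .
$$

It takes $O(n^2p+p^3)$ operations, and no error covariance is estimated.

Let $\hat\beta_{\rm rep}$ and $\hat\beta_{\rm ph}$ be the projections of $\tilde\beta_{\rm rep}$ and $\operatorname{Re}\tilde\beta_{\rm ph}$ onto the ball $\{\|b\|\le K\}$. Each is set to zero if the matrix to be inverted is singular.

## 3 Minimax rates

### 3.1 Upper bounds

The usual analysis would show that the matrix inverted in $\tilde\beta_{\rm ph}$ is close to its mean in spectral norm. Heteroscedasticity obstructs this at the sample sizes of interest, because it makes a few instruments very noisy. We instead apply Cramer's rule and bound the variances of the determinants. Second moments of determinants were used to control the spectral radius of a matrix with independent entries by Bordenave et al. (2022).

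Below, a superscript $+$ appends a row of zeros to a matrix. Complex Gaussian variables are always centered and circularly symmetric.

**Lemma 1.** *Let $F_1,\dots,F_{2\nu}$, with $\nu\ge2p$, be independent complex $(p+1)\times D$ matrices of rank at most one. Suppose each has mean $V^+$, where $V$ is real and $VV^\top=I_p$. Suppose that, for all matrices $B$,*

$$
\frac4{\nu^2}\sum_g\operatorname{Var}\langle B,F_g\rangle\le s\operatorname{Var}\langle B,G+L^+\rangle. \tag{3.1}
$$

*Here $G$ and $L$ are independent complex Gaussian matrices, the rows of $G$ are independent with a common real covariance matrix $\Omega$, and*

$$
EL^*L\preceq\Omega,\qquad \operatorname{tr}(V\Omega V^\top)+E|\langle L,V\rangle|^2\le q,\qquad q+\|\Omega\|\le Q. \tag{3.2}
$$

*For $a=1,2$, let $A_a$ be the first $p$ rows, and $e_a^\top$ the last row, of the average of the $F_g$ over the $a$th half of the indices. Then, with an absolute constant $C$,*

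$$
E\min\{1,\|(A_1A_2^\top)^{-1}A_1e_2\|^2\}\le C(sq+s^2pQ^2).
$$

*If $A_1$ is replaced by $V$, the bound is $Csq$. The minimum is read as one when the inverse does not exist.*

Lemma 1 is proved in Section S1. It uses only the means and covariances of the summands, which is why no tail assumption or logarithm enters the next theorem.

**Theorem 1.** *Uniformly over $\mathcal H$,*

$$
E\|\hat\beta_{\rm rep}-\beta\|^2\le C\,\frac pm,\qquad E\|\hat\beta_{\rm ph}-\beta\|^2\le C\Big(\frac{p^{(r-1)/2}}N+\frac{p^r}{N^2}\Big).
$$

*Over $\mathcal I$, the term $p^{(r-1)/2}/N$ can be replaced by $p/N$.*

The proof, in Section S2, verifies (3.1) and (3.2) for the two estimators.

### 3.2 Lower bounds

**Theorem 2.** *There is a constant $K_0(r)$ such that the following hold for $K\ge K_0(r)$.*

*(a) $\mathcal R(\mathcal I)\ge c\min\{1,\ p/m,\ p/N+p^r/N^2\}$.*

*(b) If $m=0$, then $\mathcal R(\mathcal H)\ge c\min\{1,\ p^{(r-1)/2}/N\}$.*

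*Both bounds hold even if all errors are known to be Gaussian.*

Part (a) is proved in Section S3. The covariate distribution is drawn at random. A typical draw is asymmetric in every direction, yet the sample is close to Gaussian once the draw is averaged out. Part (b) is proved in Section S4. There the asymmetry of one covariate lies in its dependence on small fluctuations in the scales of the others, and unknown error variances conceal those fluctuations.

### 3.3 The value of replicates and of asymmetry

Taking the better of the two estimators in Theorem 1 and comparing with Theorem 2 gives the main result.

**Theorem 3.** *Let $K\ge K_0(r)$.*

*(a) For every odd $r\ge3$,*

$$
\mathcal R(\mathcal I)\asymp\min\Big\{1,\ \frac pm,\ \frac pN+\frac{p^r}{N^2}\Big\}.
$$

*The risk $\mathcal R(\mathcal H)$ has the same order if $r=3$ or if $N\le p^{(r+1)/2}$.*

*(b) If $m=0$, then for every odd $r\ge 3$,*

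$$
\mathcal R(\mathcal H)\asymp\min\Big\{1,\ \frac{p^{(r-1)/2}}N+\frac{p^r}{N^2}\Big\}.
$$

*(c) In either class, the minimax risk tends to zero if and only if $m/p+N/p^{r/2}\to\infty$.*

For $r=3$, part (a) is (1.1). It answers the question of Nghiem and Potgieter (2023) at the level of worst-case rates. Whenever consistent estimation is possible, skewness improves on the replicates in order exactly when $n_{\rm eff}\gg m$. No combination of the two sources has a better order than the better source alone. Without replicates, and with $\kappa$ fixed, consistency requires $n\gg p^{3/2}$. An average squared error of order $1/n$ per coefficient requires $n$ to be at least of order $p^2$, once $n\gg p$.

The choice between the estimators can be made without knowing $\kappa$. Given $\delta\in(0,1/2)$, project $\hat\beta_{\rm ph}$ onto the ball centered at $\hat\beta_{\rm rep}$ with squared radius $Cp/(\delta m)$, where $C$ is as in Theorem 1. By Markov's inequality, this ball contains $\beta$ with probability at least $1-\delta$. On that event the error of the projection is at most the diameter of the ball, and at most the error of $\hat\beta_{\rm ph}$. With probability at least $1-2\delta$, its squared error is therefore at most $4/\delta$ times the smaller bound in Theorem 1.

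## 4 Conclusion

Replicates and asymmetry give the same rate in fixed dimension, but they are not interchangeable when there are many covariates. For fixed skewness, the first $p^{3/2}$ unreplicated subjects do the work of about $p$ replicated ones. Higher derivatives of the phase function are more expensive. Unlike skewness, they also lose accuracy under unknown heteroscedasticity.

One regime remains open. For $r\ge5$ with heteroscedastic errors, $m>0$ and $N>p^{(r+1)/2}$, our bounds need not match. It would also be useful to know whether the error moments in Condition 2 can be dropped, as they can in fixed dimension, and how sparsity of $\beta$ changes the rates.

# Supplementary Materials

## S1 Proof of Lemma 1

For $a=1,2$, let $(G_a,L_a)$ be independent copies of the pair formed by the first $p$ rows of $G$ and by $L$. Define

$$
Y_a=V+\sqrt{s_a}(G_a+L_a),\qquad f(s_1,s_2)=E|\det(Y_1Y_2^\top)|^2 .
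$$

By circular symmetry, terms of different degrees in the two Gaussian matrices are orthogonal. So $f$ is a symmetric polynomial with nonnegative coefficients, and $f(0,0)=1$.

Let $H$ be a holomorphic polynomial, and write $H(\mu+x)=\sum_iH_i(x,\dots,x)$ with $H_i$ symmetric and $i$-linear. If $x$ is complex Gaussian with independent copies $x_1,x_2,\dots$, Wick's formula gives

$$
E|H(\mu+x)|^2=\sum_ii!\,E|H_i(x_1,\dots,x_i)|^2. \tag{S1}
$$

For independent centered arguments, Gaussian or not, $E|H_i(x_1,\dots,x_i)|^2$ is a linear, nondecreasing function of the Hermitian covariance matrix of each argument. In particular, (S1) is nondecreasing in the covariance of $x$.

The lemma follows from two statements.

**Statement 1.** Let $H(x)=\det(Bx_I^\top)$, where $B$ is a fixed $p\times D$ matrix and $x_I$ is an ordered selection of $p$ rows of $x$. Let $\bar F$ be the average over either half, and put $c_\nu=\nu(\nu-1)\cdots(\nu-p+1)/\nu^p$. Then $H(\bar F)/c_\nu$ has mean $H(V^+)$, and

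$$
E|H(\bar F)/c_\nu|^2\le E\big|H\{V^++\sqrt s(G+L^+)\}\big|^2 .
$$

**Statement 2.** There are absolute constants $c,C$ such that $f(0,c/q)\le C$ and $f(s_*,s_*)\le C$, where $s_*=c/(\sqrt p\,Q)$.

**Proof of Lemma 1.** Put $d_0=c_\nu^{-2}\det(A_1A_2^\top)$. For $1\le i\le p$, define $d_i$ in the same way with row $i$ of $A_2$ replaced by $e_2^\top$. By Cramer's rule, the vector in the lemma is $(d_1,\dots,d_p)^\top/d_0$. Considering the cases $|d_0|\ge1/2$ and $|d_0|<1/2$ shows that its truncated squared norm is at most

$$
4|d_0-1|^2+4\sum_{i\ge1}|d_i|^2 .
$$

Apply Statement 1 conditionally, first to one half and then to the other. With $s_1=s_2=s$, this gives

$$
Ed_0=1,\qquad E|d_0|^2\le f(s,s),\qquad E|d_i|^2\le E|\det(Y_1Y_{2,i}^\top)|^2 .
$$

Here $Y_{2,i}$ is $Y_2$ with row $i$ replaced by row $i$ of $\sqrt s\,G'$, and $G'$ is a further independent copy of $G_2$.

Expand $\det\{Y_1(Y_2+\sqrt s\,G')^\top\}$ according to the set of rows taken from $G'$. The terms are orthogonal, and they include $\det(Y_1Y_2^\top)$ and every $\det(Y_1Y_{2,i}^\top)$. By monotonicity in the covariance, the second moment of the whole determinant is at most $f(s,2s)$. Hence

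$$
E|d_0-1|^2+\sum_{i\ge1}E|d_i|^2\le f(2s,2s)-1 .
$$

We may assume $2s\le s_*$, since otherwise the claimed bound is trivial. Note that $s_*\le c/q$. Separating the monomials of $f$ that involve one variable from those that involve both gives

$$
f(2s,2s)-1\le2\,\frac{2s}{c/q}\,f(0,c/q)+\Big(\frac{2s}{s_*}\Big)^2f(s_*,s_*)\le C(sq+s^2pQ^2).
$$

If $A_1$ is replaced by $V$, use the same argument with $s_1=0$ and a single factor $c_\nu^{-1}$. It gives $f(0,2s)-1\le Csq$ when $2s\le c/q$, and the other case is again trivial. ∎

### S1.1 Proof of Statement 1

Each $F_g$ has rank at most one, so $H(\sum_gt_gF_g)$ is affine in each $t_g$. Let $\tilde H$ be the symmetric $p$-linear form with $\tilde H(x,\dots,x)=H(x)$. It follows that $H(\bar F)/c_\nu$ is the average of $\tilde H(F_{g_1},\dots,F_{g_p})$ over distinct indices. Expanding about $\mu=V^+$ gives

$$
H(\bar F)/c_\nu=\sum_{i=0}^p\binom\nu i^{-1}\sum_{g_1<\dots<g_i}H_i(F_{g_1}-\mu,\dots,F_{g_i}-\mu).
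$$

The terms are orthogonal, and all but the constant term have mean zero.

Let $x_1,x_2,\dots$ be independent complex Gaussian matrices whose covariance is the sum of the covariances of the $F_g$ in this half. By multilinearity and nonnegativity, the second moments of the terms in the $i$th inner sum add up to at most $E|H_i(x_1,\dots,x_i)|^2/i!$. Also $\binom\nu i\ge(\nu/2)^i/i!$, because $i\le\nu/2$. Therefore

$$
E|H(\bar F)/c_\nu|^2\le\sum_ii!\,(4/\nu^2)^i\,E|H_i(x_1,\dots,x_i)|^2 .
$$

Now use (3.1) and (S1). ∎

### S1.2 Proof of Statement 2

Write $G_a=G_a^0\Omega^{1/2}$, where $G_a^0$ has independent standard complex Gaussian entries. Then

$$
Y_a=(I_p,\ G_a^0)\begin{pmatrix}V+\sqrt{s_a}L_a\\ \sqrt{s_a}\,\Omega^{1/2}\end{pmatrix}.
$$

The $p\times p$ minors of $(I_p,G_a^0)$ are orthogonal. One that uses $i$ columns of $G_a^0$ has second moment $i!$. This equals $E|g_a|^{2i}$, where $g_1,g_2$ are new independent standard complex Gaussian scalars. Put

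$$
\tilde V=\begin{pmatrix}V\\0\end{pmatrix},\qquad N_a=\begin{pmatrix}L_a\\g_a\Omega^{1/2}\end{pmatrix},\qquad M=(\tilde V+\sqrt{s_1}N_1)(\tilde V+\sqrt{s_2}N_2)^\top .
$$

The Cauchy–Binet formula gives $f(s_1,s_2)=E\Phi$, where $\Phi$ is the sum of the squared moduli of all $p\times p$ minors of $M$. Equivalently, $\Phi$ is the $p$th elementary symmetric function of the squared singular values of $M$.

Let $t=\|M\|^2$, and let $\delta^2$ be the sum of all but the $p$ largest squared singular values. Maclaurin's inequality gives

$$
\Phi\le\sum_{i=0}^p\binom pi(t/p)^{p-i}\frac{\delta^{2i}}{i!}\le\max(1,t/p)^p\,e^{2\sqrt p\,\delta}. \tag{S2}
$$

Write $M=\operatorname{diag}(I_p,0)+\Delta$ with $\Delta=\Delta'+\Delta''$, where

$$
\Delta'=\sqrt{s_1}N_1\tilde V^\top+\sqrt{s_2}\tilde VN_2^\top,\qquad \Delta''=\sqrt{s_1s_2}\,N_1N_2^\top .
$$

Subscripts will denote blocks, the first being of size $p$. Since $EN_a^*N_a\preceq2\Omega$, assumption (3.2) implies

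$$
E|\operatorname{tr}\Delta'_{11}|^2+E\|\Delta'\|^2\le C(s_1+s_2)q,\qquad E\|\Delta''\|^2\le4s_1s_2Q^2. \tag{S3}
$$

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). If $\xi$ is the norm of a vector of polynomials of degree at most two in Gaussian variables, then $(E\xi^j)^{1/j}\le j(E\xi^2)^{1/2}$ for all integers $j\ge1$. Consequently, for fixed $\lambda$, $Ee^{\lambda\xi}\le2$ once $E\xi^2$ is small enough. We also have $E\|\Delta'\|^4\le3(E\|\Delta'\|^2)^2$.

First let $(s_1,s_2)=(0,c/q)$. Then $\delta=0$ and $\Delta''=0$, so (S2) gives

$$
\log\Phi\le2|\operatorname{tr}\Delta'_{11}|+\|\Delta'\|^2 .
$$

By (S3) and Hölder's inequality, $E\Phi\le C$ for small $c$.

Now let $s_1=s_2=s_*$, and put $u=\min(\|\Delta\|,\|\Delta\|^2)$. We have

$$
t=p+2\operatorname{Re}\operatorname{tr}\Delta_{11}+\|\Delta\|^2\le(\sqrt p+\|\Delta\|)^2 .
$$

Using the equality when $\|\Delta\|\le1$, and the inequality otherwise, gives

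$$
p\log\max(1,t/p)\le2|\operatorname{tr}\Delta_{11}|+2\sqrt p\,u .
$$

The number $\delta$ is the distance from $M$ to the matrices of rank at most $p$. Thus $\delta\le\|\Delta\|$. If $\|\Delta\|\le1/2$, the Schur complement also gives

$$
\delta\le\|\Delta_{22}-\Delta_{21}(I+\Delta_{11})^{-1}\Delta_{12}\|\le\|\Delta''\|+\|\Delta\|^2 ,
$$

because $\Delta'_{22}=0$. In all cases, therefore, $\delta\le\|\Delta''\|+2u$.

Finally, $u\le4\|\Delta'\|^2+2\|\Delta''\|$ and $|\operatorname{tr}\Delta''_{11}|\le\sqrt p\,\|\Delta''\|$. Substituting in (S2) yields

$$
\log\Phi\le2|\operatorname{tr}\Delta'_{11}|+24\sqrt p\,\|\Delta'\|^2+16\sqrt p\,\|\Delta''\| .
$$

By (S3) and $q\le Q$, each of these three terms has second moment $O(c)$. Hypercontractivity and Hölder's inequality give $E\Phi\le C$ for small $c$. ∎

## S2 Proof of Theorem 1

### S2.1 A variance inequality

By the Efron–Stein inequality, Condition 2 passes to a vector made of independent blocks. It extends to complex polynomials by taking real and imaginary parts. With a changed constant, it also passes to images under linear maps of bounded spectral norm.

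Let $x$ be such an image of the covariates and errors, and let $f$ be a holomorphic polynomial of degree at most $r$. Applying the condition to the entries of $\nabla^if$ gives

$$
E\|\nabla^if(x)\|^2\le\|E\nabla^if(x)\|^2+C\sum_{i'>i}E\|\nabla^{i'}f(x)\|^2 .
$$

Downward induction on $i$ shows that $\operatorname{Var}f(x)\le C\sum_{i\ge1}\|E\nabla^if(x)\|^2$.

Write $\mu_i=Ex^{\otimes i}$, with $\mu_0=1$. For a tensor $B$ of order $j\le r$, it follows that

$$
\operatorname{Var}\langle B,x^{\otimes j}\rangle\le C\sum_{S\subsetneq\{1,\dots,j\}}E|\langle B,\mu_{|S|}\otimes_S\gamma\rangle|^2. \tag{S4}
$$

Here $\mu_{|S|}\otimes_S\gamma$ has $\mu_{|S|}$ in the slots $S$ and a standard complex Gaussian tensor $\gamma$ in the other slots. Each expectation on the right is the squared norm of the contraction of $B$ with $\mu_{|S|}$ over $S$.

### S2.2 The replicate-based estimator

Use the notation of Section 2.2, with $\nu=\lfloor m/2\rfloor$ and $\Sigma=\operatorname{Var}(X)$. The bound is trivial if $\nu<2p$. Otherwise put

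$$
F_g=\frac12\begin{pmatrix}\Sigma^{-1}Z_g\\z_g-\beta^\top Z_g\end{pmatrix}h_g^\top .
$$

These matrices have mean $I_p^+$. Both factors are centered, so (S4) with $j=2$ gives $\operatorname{Var}\langle B,F_g\rangle\le C\|B\|^2$.

Take them as the second half in Lemma 1, with an independent copy as the unused first half. The assumptions hold with $V=\Omega=I_p$, $L=0$, $q=p$ and $s=C/m$. Since $\tilde\beta_{\rm rep}-\beta=(A_2^\top)^{-1}e_2$, the second assertion of the lemma gives the result.

### S2.3 The phase-based estimator

Use the notation of Section 2.3. Again we may assume $\nu\ge2p$. Put

$$
P=(TT^\top)^{-1/2},\qquad V=PT,\qquad P_0=\operatorname{diag}(\kappa P,1),\qquad F_g=(r\kappa)^{-1}P_0\tilde Z_gh_g^\top .
$$

Then $\|P_0\|_{\rm op}\le1$, and $EF_g=V^+$ by (2.1). Moreover,

$$
\tilde\beta_{\rm ph}-\beta=\kappa P(A_1A_2^\top)^{-1}A_1e_2 .
$$

It therefore suffices to verify (3.1) and (3.2).

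Over $\mathcal I$, all cumulants of $\tilde Z_g$ below order $r$ vanish. Only $S=\emptyset$ remains in (S4). We may take $\Omega=I$, $L=0$, $q=p$, $Q=2p^k$ and $s=C/N$. Since $pQ^2=4p^r$, this proves the homoscedastic bound.

Now consider $\mathcal H$, and let $\mu_i=E\tilde Z_g^{\otimes i}$. Only sets of even size $|S|=2l$, with $0\le l\le k$, contribute to (S4). For a unit vector $u$ and a unit tensor $b$ of order $2l-1$, the Cauchy–Schwarz inequality and (S4) give

$$
|\langle u\otimes b,\mu_{2l}\rangle|^2\le\operatorname{Var}\langle u,\tilde Z_g\rangle\operatorname{Var}\langle b,\tilde Z_g^{\otimes(2l-1)}\rangle\le C\sum_{i\le2l-2}\|\mu_i\|^2 .
$$

View $\mu_{2l}$ as a matrix with $p+1$ rows. Induction on $l\ge1$ yields

$$
\|\mu_{2l}\|_{\rm op}^2\le Cp^{l-1},\qquad\|\mu_{2l}\|^2\le Cp^l. \tag{S5}
$$

Let $Y_{g,S}$ be the tensor $\mu_{2l}\otimes_S\gamma$ of order $r$, restricted to indices at most $p$ in slots $2,\dots,r$. Regard it as a $(p+1)\times p^{2k}$ matrix, and use independent $\gamma$ for different $(g,S)$. By (S4),

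$$
\operatorname{Var}\langle B,F_g\rangle\le C\kappa^{-2}\sum_S\operatorname{Var}\langle B,P_0Y_{g,S}\rangle .
$$

There are two kinds of terms.

*Terms with $1\notin S$.* The rows of $Y_{g,S}$ are independent and identically distributed, so removing $P_0$ can only increase the variance. Let $\Xi_{g,S}=E\ell^*\ell$, where $\ell$ is one row. By (S5), this matrix has spectral norm at most $Cp^l$ and rank at most $p^{2(k-l)}$.

*Terms with $1\in S$.* Up to a permutation of columns, $P_0Y_{g,S}=M\otimes\gamma^\top$, where $M$ has $p+1$ rows and $\|M\|_{\rm op}^2\le Cp^{l-1}$. Let $\Xi_{g,S}=E(P_0Y_{g,S})^*(P_0Y_{g,S})$, which is $M^*M\otimes I$ up to that permutation. It has spectral norm at most $Cp^{l-1}$ and rank at most $2p^{2(k-l+1)}$. Let $L_{g,S}$ be the first $p$ rows of $P_0Y_{g,S}$. Separating the last row $\ell$ costs a factor of two in the variance, and $E\ell^*\ell\preceq\Xi_{g,S}$.

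Define

$$
\Omega=\frac1\nu\sum_{g,S}\big(\Xi_{g,S}+\overline{\Xi}_{g,S}\big),\qquad L=\frac1{\sqrt\nu}\sum_g\sum_{S\ni1}L_{g,S} .
$$

Then $\Omega$ is real, $EL^*L\preceq\Omega$, and (3.1) holds with $s=C/N$.

For each $\Xi=\Xi_{g,S}$ there is an $i\in\{0,\dots,k\}$ such that $\|\Xi\|_{\rm op}\le Cp^i$ and $\operatorname{rank}\Xi\le2p^{2(k-i)}$. Thus

$$
\|\Xi\|\le Cp^k,\qquad\operatorname{tr}(V\Xi V^\top)\le\|\Xi\|_{\rm op}\min(p,\operatorname{rank}\Xi)\le Cp^k .
$$

The same bounds hold for $\Omega$.

It remains to bound $E|\langle L,V\rangle|^2$. We have $\langle L_{g,S},V\rangle=\langle t\otimes_S\gamma,T\rangle$, where $t$ is obtained by restricting $\mu_{2l}$ to indices at most $p$ and applying $\kappa P^2$ in its first slot. Hence $\|t\|^2\le C\kappa^{-2}p^l$.

If $l<k$, the variance of this pairing is at most $\|T\|^2\|t\|^2\le Cp^{l+1}\le Cp^k$. If $l=k$, only one slot is left uncontracted. As $T$ is a symmetric tensor, the variance is then at most $\|T\|_{\rm op}^2\|t\|^2\le Cp^k$.

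So (3.2) holds with $q$ and $Q$ of order $p^k$, and Lemma 1 completes the proof. ∎

## S3 Proof of Theorem 2(a)

In this section and the next, constants depend on $r$ alone. It suffices to construct models in which the singular values of $T$ lie in $[c\kappa,C\kappa]$. Multiplying all covariates and errors by one constant then gives Condition 3 without changing $\beta$.

A Poincaré inequality with constant $C$ states that $\operatorname{Var}f\le CE\|\nabla f\|^2$ for all smooth $f$, and it implies Condition 2. It holds for Gaussian and exponential laws. It is preserved by products and, with a controlled change of constant, by Lipschitz maps and by density changes bounded above and below (Bakry et al., 2014).

We may assume $p=rd$ for an integer $d$. Any remaining coordinates, fewer than $r$, can be taken to be independent copies of $N(0,1)+\kappa^{1/r}\mathrm{Exp}(1)$, with zero coefficients and standard normal errors. They satisfy the conditions and carry no information.

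### S3.1 A random asymmetric distribution

Put $\tau=\kappa/2$ and $\psi(x)=x/\max(\|x\|,\sqrt d/2)$ for $x\in\mathbb R^d$. Let $\Gamma$ be a $d\times\dots\times d$ tensor of order $r$ with independent $N(0,1)$ entries. Given $\Gamma$, take independent $x_0,x_1,\dots,x_{r-1}\sim N(0,I_d)$ and put

$$
x_r=\tau\,\Gamma\{\psi(x_1),\dots,\psi(x_{r-1}),\cdot\}+\sqrt{1-\tau^2}\,x_0 .
$$

Let $\xi=O(x_1^\top,\dots,x_r^\top)^\top$, where $O$ is an independent Haar orthogonal matrix. The pair $(\Gamma,O)$ is drawn once. Given this pair, $\xi_1,\dots,\xi_n$ are independent copies of $\xi$.

Let $\Gamma_{(l)}$ be the $d\times d^{r-1}$ matrix whose rows are indexed by slot $l$ of $\Gamma$. Let $\mathcal G$ be the event that both of the following hold:

- the singular values of every $\Gamma_{(l)}$ lie in $[cd^k,Cd^k]$;
- $|\Gamma(u_1,\dots,u_r)|\le C\sqrt d$ for all unit vectors $u_1,\dots,u_r$.

The constants can be chosen so that $\Pr(\mathcal G)\ge0.99$ for all $d$. Indeed, the singular values of $\Gamma_{(l)}$ are within $\sqrt d+t$ of $d^k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This handles large $d$, and almost sure full rank handles the finitely many others. The second requirement follows from a union bound over $1/(2r)$-nets of the spheres.

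Fix $(\Gamma,O)$ with $\Gamma\in\mathcal G$. The map $\psi$ is $2/\sqrt d$-Lipschitz and $\|\psi\|\le1$. So $\xi$ is a $C$-Lipschitz function of a standard Gaussian vector and satisfies a Poincaré inequality.

For each $l<r$, the law of $(x_1,\dots,x_r)$ is unchanged when $x_l$ and $x_r$ both change sign. A moment or cumulant therefore vanishes unless all $r$ blocks occur with the same parity. Thus an $r$th cumulant can be nonzero only if each block occurs once. It then equals the corresponding moment, which is

$$
\tau(c_d/\sqrt d)^{r-1}\,\Gamma_{i_1\cdots i_r},\qquad c_d=E\{x_1^\top\psi(x_1)\}/\sqrt d .
$$

Here $c_d\in[1/2,1]$, because $\|x\|-\sqrt d/8\le x^\top\psi(x)\le\|x\|$.

Before rotation, the cumulant matrix times its transpose is consequently block diagonal, with blocks $(r-1)!\,\tau^2(c_d^2/d)^{r-1}\Gamma_{(l)}\Gamma_{(l)}^\top$. All singular values of the cumulant matrix of $\xi$ are therefore of order $\kappa$.

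### S3.2 The sample is nearly Gaussian

Now average over the unrestricted law of $(\Gamma,O)$. Let $\boldsymbol\xi$ be the $n\times p$ matrix with rows $\xi_j^\top$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of its law from the standard Gaussian law. By convexity, omitting $O$ can only increase $\mathrm{KL}$.

Condition on the first $r-1$ blocks $x_{jl}$ of all $n$ rows. The $d$ columns of the last block are then independent, with law $N\{0,I_n+\tau^2(\mathcal K-I_n)\}$, where

$$
\mathcal K_{jj'}=\prod_{l<r}\psi(x_{jl})^\top\psi(x_{j'l}) .
$$

Let $\lambda_i$ be the eigenvalues of $\tau^2(\mathcal K-I_n)$. As $\mathcal K\succeq0$, they are at least $-1/4$. Hence

$$
\mathrm{KL}\le\frac d2E\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac d2E\sum_i\min(|\lambda_i|,\lambda_i^2).
$$

Since $\operatorname{tr}\mathcal K\le n$, we have $\sum_i|\lambda_i|\le2n\tau^2$. For $j\ne j'$, rotational symmetry gives $E\mathcal K_{jj'}^2\le d^{1-r}$. A diagonal entry lies in $[0,1]$ and differs from one with probability at most $(r-1)\Pr(\chi_d^2<d/4)\le Cd^{1-r}$. So $E\sum_i\lambda_i^2\le Cn^2\tau^4d^{1-r}$, and

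$$
\mathrm{KL}\le Cp\,n_r,\qquad n_r=\min(N,\ N^2/p^{r-1}). \tag{S6}
$$

Let $\boldsymbol\eta=(\boldsymbol\xi+\boldsymbol g)/\sqrt2$, where $\boldsymbol g$ is an independent standard Gaussian matrix. Let $h$ be the density of $\boldsymbol\eta$ relative to the standard Gaussian law. It is smooth, positive and invariant under right multiplication by orthogonal matrices. Differentiation gives

$$
\nabla\log h(y)=\sqrt2\,\{E(\boldsymbol\xi\mid\boldsymbol\eta=y)-y/\sqrt2\}.
$$

If $\boldsymbol\xi$ were standard Gaussian, its conditional law would be $N(y/\sqrt2,I/2)$. The divergence of any law from this one is at least the squared distance between their means. The chain rule for divergence therefore yields

$$
E\|\nabla\log h(\boldsymbol\eta)\|^2\le2\,\mathrm{KL} .
$$

This is a form of the reverse logarithmic Sobolev inequality; see Bakry et al. (2014). By rotation invariance and (S6), for every $w\in\mathbb R^p$,

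$$
E\|\nabla\log h(\boldsymbol\eta)\,w\|^2\le Cn_r\|w\|^2. \tag{S7}
$$

### S3.3 Embedding in the regression model

Let $v$ be the first coordinate vector of $\mathbb R^p$. For $\|\beta-v\|\le1/10$, put

$$
\Sigma_\beta=I_p-\frac{\beta\beta^\top}{\|\beta\|^2}+\frac{vv^\top}{\beta_1},\qquad\Lambda=\begin{pmatrix}4I_p&v\\v^\top&4\end{pmatrix}.
$$

Then $\Sigma_\beta\beta=v$ and $\|\Sigma_\beta-I_p\|_{\rm op}\le1/4$. The eigenvalues of $\Lambda$ lie in $[3,5]$.

Let $\theta$ be the unit vector along $\Lambda^{1/2}(-\beta^\top,1)^\top$. Let the columns of $R$ be an orthonormal basis of $\theta^\perp$, chosen measurably in $\beta$. Let $A$ consist of the first $p$ rows of $\Lambda^{1/2}R/10$. By the choice of $\theta$,

$$
\begin{pmatrix}I_p\\\beta^\top\end{pmatrix}A=\Lambda^{1/2}R/10 .
$$

So the singular values of $A$ are bounded away from zero, and $AA^\top\preceq I_p/20$.

Take $\alpha=0$ and, with all Gaussian terms independent,

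$$
X_j=A\xi_j+N(0,\Sigma_\beta-AA^\top),\qquad U_{j1},U_{j2}\sim N(0,4I_p-\Sigma_\beta),\qquad\varepsilon_j\sim N(0,4-\beta_1).
$$

For fixed $(\Gamma,O)$ with $\Gamma\in\mathcal G$, Section S3.1 shows that this model, after the rescaling described above, belongs to $\mathcal I$.

We now pass to a more informative experiment. Let $\Lambda_j(\beta)$ be the covariance that the data of subject $j$ would have if $\xi_j$ were standard Gaussian. For $j>m$ it equals $\Lambda$. For $j\le m$ it depends on $\beta$ only through the covariance $\Sigma_\beta$ between the replicates. In both cases $\Lambda_j(\beta)\succeq2I$.

Let $J_j$ be the identity for $j>m$, and the map $(x,y)\mapsto(x,x,y)$ for $j\le m$. Put $M_j=\sqrt2J_j\Lambda^{1/2}/10$. This matrix does not depend on $\beta$, and $M_jM_j^\top\preceq I/5$. With $\eta_j^\top$ the rows of $\boldsymbol\eta$, take independent variables

$$
b_j\sim N(0,1),\qquad E_j\sim N\{0,\Lambda_j(\beta)-M_jM_j^\top\},
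$$

and put $S_j=R\eta_j+\theta b_j$.

Given $\xi_j$, the vector $M_jS_j+E_j$ and the data of subject $j$ have the same Gaussian law. Its mean is $M_jR\xi_j/\sqrt2$ and its covariance is $\Lambda_j(\beta)-M_jRR^\top M_j^\top/2$. It is therefore enough to bound the Bayes risk when all $(S_j,E_j)$ are observed.

Differentiate in $\beta$ along a unit direction, and denote the derivative by a dot. Then $\|\dot\Sigma_\beta\|+\|\dot\theta\|\le C$. The $E_j$ thus contribute Fisher information at most $Cm$.

The matrix $\boldsymbol S$ with rows $S_j^\top$ has density $h(\boldsymbol SR)$ relative to the standard Gaussian law. By invariance, this density does not depend on the choice of $R$. At the point under consideration we may therefore choose $R$ smoothly with $R^\top\dot R=0$, which gives $\dot R=-\theta\dot\theta^\top R$. The score is then

$$
-b^\top\nabla\log h(\boldsymbol\eta)\,R^\top\dot\theta,\qquad b=(b_1,\dots,b_n)^\top .
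$$

Since $b$ is independent of $\boldsymbol\eta$, the score has mean zero, and by (S7) its variance is at most $Cn_r$. The total Fisher information in any unit direction is at most

$$
I_0=C(m+n_r).
$$

### S3.4 The Bayes risk

Put $\delta^2=\min(1/100,\ p/I_0)$. Give the coordinates of $\beta-v$ independent cosine-squared priors on $[-\delta/\sqrt p,\delta/\sqrt p]$, independently of $(\Gamma,O)$. Each prior has Fisher information $\pi^2p/\delta^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a scalar parameter from below by the reciprocal of the sum of the prior information and the expected Fisher information. Applying it to each coordinate gives

$$
E\|\hat\beta-\beta\|^2\ge\frac p{I_0+\pi^2p/\delta^2}\ge\frac{\delta^2}{11} .
$$

We may project $\hat\beta$ onto the support of the prior, after which the loss is at most $4\delta^2$. The event $\mathcal G^c$ then contributes at most $0.04\,\delta^2$. Some model with $\Gamma\in\mathcal G$ therefore has risk at least $\delta^2/20$. Finally, $\delta^2\asymp\min\{1,\ p/m,\ p/N+p^r/N^2\}$. ∎

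## S4 Proof of Theorem 2(b)

For $k=1$ the claim follows from part (a), so let $k\ge2$. Put $d=\lfloor(p-1)/k\rfloor\ge2$, $a=1/(2\sqrt d)$ and $\tau=\kappa/2$.

### S4.1 Construction of the model

Let $x\sim N(0,1)$, and draw $\zeta\in\{-1,1\}^k$ with

$$
\Pr(\zeta\mid x)=2^{-k}\{1+\tau\,\zeta_1\cdots\zeta_k\tanh x\}.
$$

Given $(x,\zeta)$, let $H\in\mathbb R^{p-1}$ have $k$ independent blocks $H_l\sim N\{0,(1+a\zeta_l)I_d\}$, with any remaining coordinates independent and standard normal. Let $\mathcal E\in\mathbb R^{p-1}$ have independent $\mathrm{Exp}(1)$ entries. For $b\in[1/2,3/2]$, take $\alpha=0$ and

$$
X=\big(x/2+N(0,1/b-1/4),\ \ H+\kappa^{1/r}\mathcal E\big),\qquad\beta=(b,0,\dots,0)^\top ,
$$

where $\mathcal E$ and the added normal variable are independent of everything else.

Let $\varepsilon_j\sim N(0,4-b)$. The coordinates of $U_{j1}$ are independent centered normals. Their variances are $4-1/b$ in the first coordinate, $\sigma_{jl}\in[1,2]$ throughout block $l$, and one elsewhere. Conditions 1 and 4 hold.

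*Condition 2.* The density of $(x,H)$ is between $1/2$ and $3/2$ times its density at $\tau=0$, which is a product over $x$ and the blocks. It suffices to treat one block, an equal mixture of $P_\pm=N\{0,(1\pm a)I_d\}$. We have

$$
1+\chi^2(P_-\,\|\,P_+)=\Big\{1-\Big(\frac{2a}{1+a}\Big)^2\Big\}^{-d/2}\le(1-1/d)^{-d/2}\le2 .
$$

Hence $(E_-f-E_+f)^2\le\operatorname{Var}_+f$. The variance decomposition and the Gaussian Poincaré inequality now give a Poincaré inequality for the mixture, with an absolute constant.

*Condition 3.* Put $w(t)=E\tanh(x+t)$, an odd function with $w'(0)>0$. The cumulant generating function of $(x,H_1,\dots,H_k)$ is an even function plus

$$
\log\Big\{1+\tau w(t_0)\prod_{l=1}^k\tanh(a\|t_l\|^2/2)\Big\}.
$$

Its part of degree $r$ is $\tau w'(0)\,t_0\prod_l(a\|t_l\|^2/2)$.

Thus $T=T'+T''$, where $T''$ comes from $\mathcal E$ and is diagonal, with entries $(r-1)!\,\kappa$ on the last $p-1$ coordinates. The tensor $T'$ equals $\tau w'(0)a^k/2$ at the permutations of $(1,i_1,i_1,\dots,i_k,i_k)$ with $i_l$ in block $l$, and is zero elsewhere. Both $\|T'\|$ and the norm of its first row are of order $\tau(a^2d)^{k/2}\asymp\kappa$. So $\|T\|_{\rm op}\le C\kappa$.

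Because $k\ge2$, the columns on which the first row of $T'$ is nonzero vanish in every other row of $T$. For $i\ge2$, the column $(i,\dots,i)$ is nonzero only in row $i$. Restricting to these columns shows that $\|T^\top u\|\ge c\kappa\|u\|$ for all $u$.

After rescaling, the model therefore belongs to $\mathcal H$ for every choice of the $\sigma_{jl}$.

### S4.2 The Fisher information

Draw the $\sigma_{jl}$ independently from the cosine-squared density $\varpi$ on $[1,2]$. Consider one subject. Let $S\in\mathbb R^2$ consist of the first coordinate of its measurement and its outcome, and put $v_l=\sigma_{jl}+a\zeta_l$.

Given $v=(v_1,\dots,v_k)$, the other observed coordinates are independent of $S$, with a law free of $b$. We may therefore suppose that $(S,v)$ is observed.

Marginally, $S$ is centered normal with variances $4$ and covariance $1$, whatever the value of $b$. The density of $(S,v)$ relative to the product of its marginals is

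$$
1+\tau\,t_b(S)\prod_{l=1}^k\mu(v_l),\qquad t_b(S)=E_b(\tanh x\mid S),\qquad\mu(v_l)=E(\zeta_l\mid v_l).
$$

Let $\Lambda_0=\operatorname{Var}(S)$ and $c_b=(1,b)^\top/2$. Given $S$, the variable $x$ is normal with mean $c_b^\top\Lambda_0^{-1}S$ and variance $1-c_b^\top\Lambda_0^{-1}c_b\ge2/3$. Hence $|\partial_bt_b(S)|\le C(1+\|S\|)$.

The $v_l$ are independent, and

$$
E\mu(v_l)^2=\int\frac{\{\varpi(u-a)-\varpi(u+a)\}^2}{2\{\varpi(u-a)+\varpi(u+a)\}}\,du\le\int\big\{\sqrt{\varpi(u-a)}-\sqrt{\varpi(u+a)}\big\}^2du\le Ca^2 .
$$

The last step uses the square-integrable derivative of $\sqrt\varpi$.

The relative density is at least $1/2$. So one subject has Fisher information at most $C\tau^2a^{2k}\le C\kappa^2p^{-k}$ for $b$. The van Trees inequality, with a cosine-squared prior on $[1/2,3/2]$, gives

$$
\mathcal R(\mathcal H)\ge\frac c{1+Np^{-k}} ,
$$

which is the claim. ∎
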